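# Continuity on average: an exact criterion and a finite test for unbiased perturbation analysis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when infinitesimal perturbation analysis (IPA) of the reward earned by a generalized semi-Markov process up to its $n$th transition is unbiased for every regular clock input. The reward rate is bounded, events may interrupt one another, and clocks may run at finitely many speeds. The necessary and sufficient condition is that the performance, averaged over the routing, have no jumps in the perturbed clock samples. For i.i.d. inputs one also averages over the order of the samples. With $m$ events and a finite state space $S$, IPA is unbiased for all $n$ and all regular inputs as soon as it is unbiased for $n\le 2^m(m+2)|S|$ and independent exponential samples with arbitrary rates and scale perturbations. For rational data this gives a randomized polynomial-time test for each fixed $m$. With $m$ unrestricted the problem is coNP-hard, and it remains so for i.i.d. inputs.

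## 1. INTRODUCTION

Gradient methods for optimizing a simulated system need derivatives of expected performance. IPA estimates them by differentiating the sample performance with the random numbers held fixed. It relies on the identity

$$\frac{d}{d\theta}E[\gamma_n(\theta)]=E[\gamma_n'(\theta)].\tag{1}$$

We study (1) for

$$\gamma_n(\theta)=\int_0^{\tau_n}f(Z_t(\theta))\,dt,\tag{2}$$

where $Z$ is a generalized semi-Markov process (GSMP), $\tau_n$ is its $n$th transition epoch, and $\theta$ enters through the clock samples.

Glasserman [4, Theorem 2] proved (1) under regularity assumptions on i.i.d. clock samples and two structural conditions. No event may switch off another, and active events must commute in a sense that matches individual transition probabilities. Extensions to speeds and other horizons are in Glasserman [5,6]; related conditions are in Li and Ho [12] and Glasserman and Yao [7]. These are sufficient conditions for unbiasedness, and they work by making the sample performance continuous.

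Necessary and sufficient conditions of another kind are also known. Heidelberger, Cao, Zazanis and Suri [10] treat consistency for a class of regenerative processes. Gaivoronski, Shi and Sreenivas [3] derive a condition for GSMPs from the correction term due to changes in event order. Such conditions involve expectations under the given clock laws. To our knowledge, no finite procedure was known that decides, from the transition structure and $f$, whether (1) holds at all horizons regardless of the input.

We supply one. Theorem 1 replaces the structural conditions of [4] by an exact criterion for the given reward, initial law and perturbed events. It has one version for general inputs and one for i.i.d. inputs. Theorem 2, the main result, shows that on a finite state space the general version need only be checked up to an explicit horizon, and that the check is efficient when the number of events is fixed. Theorem 3 shows that, unless P = NP, no criterion checkable in polynomial time is exact for arbitrarily many events.

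## 2. PRELIMINARIES

We begin with piecewise linear functions. Let $V$ be a finite index set and $V_0\subseteq V$ the set of *perturbed* coordinates. Fix finitely many hyperplanes through the origin of $\mathbb R^V$. They cut $(0,\infty)^V$ into open *cells*. A *wall* is a common face of two cells of dimension $|V|-1$. A hyperplane is *exposed* if its equation has a nonzero coefficient in $V_0$.

A piecewise linear function $\Phi$ is given by a linear form $\Phi_C$ on each cell $C$. The no-jump condition is

**(NJ).** If cells $C$ and $C'$ share a wall in an exposed hyperplane, then $\Phi_C=\Phi_{C'}$ on that wall.

An *input* is a random function $X(\theta)\in(0,\infty)^V$, with $\theta$ in an open interval, whose coordinates have finite means. Coordinates outside $V_0$ do not depend on $\theta$. The input is *regular* if, for each $\theta$,

**(B1).** $(X(\theta+h)-X(\theta))/h$ converges a.s. and in $L^1$ to a limit $X'(\theta)$ as $h\to0$;

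**(B2).** every fixed linear form with a nonzero coefficient in $V_0$ is a.s. nonzero at $X(\theta)$.

The coordinates may be dependent. If they are independent, (B2) holds when the perturbed ones have continuous laws.

Unperturbed coordinates may have atoms, so we break ties at random. Let $\eta$ be uniform on $(0,1)^V$ and independent of $X$. Let $C(\theta)$ be the cell containing $X(\theta)+\epsilon\eta$ for all small $\epsilon>0$. We ask whether

$$\frac d{d\theta}E[\Phi_{C(\theta)}(X(\theta))]=E[\Phi_{C(\theta)}(X'(\theta))]\quad\text{for all }\theta.\tag{3}$$

Here and in (1), existence of the derivative is part of the assertion. The first lemma is a form of the usual continuity argument (Cao [1], Glasserman [4]).

**Lemma 1.** Under (NJ), equation (3) holds for every regular input.

*Proof.* Let $\kappa$ bound the absolute values of the coefficients of all $\Phi_C$. Suppose $x$ and $x'$ lie in cells and differ only in $V_0$. For almost every small vector $t$, the segment from $x+t$ to $x'+t$ misses all intersections of two distinct hyperplanes, since these have codimension two. It can meet only exposed hyperplanes. By (NJ), $\Phi$ extends continuously along it. Letting $t\to0$ gives
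$$|\Phi(x)-\Phi(x')|\le\kappa\|x-x'\|_1.$$

Apply this to $X(\theta)+\epsilon\eta$ and $X(\theta+h)+\epsilon\eta$, and let $\epsilon\downarrow0$. The difference quotients of $\Phi_{C(\theta)}(X(\theta))$ are then dominated by $\kappa\|X(\theta+h)-X(\theta)\|_1/|h|$, which converges in $L^1$.

By (B2), $X(\theta)$ a.s. lies in no exposed hyperplane. The forms defining the other hyperplanes do not change with $\theta$. Hence $C(\theta+h)=C(\theta)$ for all small $h$, almost surely, and the quotients converge a.s. to $\Phi_{C(\theta)}(X'(\theta))$. Uniform integrability gives (3). ∎

For the converse we use the *exponential inputs*

$$X_j(\theta)=e^{\theta y_j}\xi_j/\lambda_j,\qquad |\theta|<1,\tag{4}$$

where the $\xi_j$ are independent unit exponentials, $\lambda_j>0$, $y_j\in\mathbb R$, and $y_j=0$ outside $V_0$. These inputs are regular. Put $z_j=(\lambda_j,y_j)$, and let $b_\Phi(z)$ be the left side of (3) minus the right side at $\theta=0$. The derivative exists because the density can be differentiated under the integral.

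**Lemma 2.** If $b_\Phi\equiv0$, then (NJ) holds.

*Proof.* Fix $j\in V_0$. Take $y_j=1$ and all other $y_i=0$, and put $\varphi(x)=\prod_i\lambda_ie^{-\lambda_ix_i}$. At $\theta=0$, the two sides of (3) are $-\int\Phi\,\partial_j(x_j\varphi)\,dx$ and $\int x_j\varphi\,\partial_j\Phi\,dx$. The divergence theorem on each cell gives

$$b_\Phi(z)=\sum_W\int_W x_j\,\mathbf n_j\,(\Phi_{C'}-\Phi_C)(x)\,\varphi(x)\,dS(x).\tag{5}$$

The sum is over walls, $\mathbf n$ is the unit normal from $C$ to $C'$, and $dS$ is surface measure. The boundary of the orthant contributes nothing, because $x_j\mathbf n_j=0$ there.

Thus $b_\Phi/\prod_i\lambda_i$ is the Laplace transform of a signed measure of polynomial growth. If the transform vanishes, so does the measure. Distinct walls overlap in null sets, so $\Phi_C=\Phi_{C'}$ on each wall with $\mathbf n_j\ne0$. Now let $j$ range over $V_0$. ∎

Boundary terms like (5) are familiar from smoothed perturbation analysis (Gong and Ho [8], Fu and Hu [2]) and from Lee, Yu and Yang [11].

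From now on $V=I\times\{1,\dots,n\}$ and $V_0=I_0\times\{1,\dots,n\}$, where $I_0\subseteq I$ and $|I|=m$. An input is *i.i.d.* if the random functions $X_{\alpha,k}(\cdot)$ are independent and their laws do not depend on $k$. Let $\Pi$ be the group that permutes the indices $k$ separately for each $\alpha$. Enlarge the family of hyperplanes to make it $\Pi$-invariant, and put
$$\Phi^{\rm sym}(x)=|\Pi|^{-1}\sum_{\pi\in\Pi}\Phi(\pi x).$$

**Lemma 3.** Equation (3) holds for every regular i.i.d. input if and only if $\Phi^{\rm sym}$ satisfies (NJ).

*Proof.* For an i.i.d. input, $(\pi X,\pi\eta)$ has the law of $(X,\eta)$. Both expectations in (3) are therefore unchanged when $\Phi^{\rm sym}$ replaces $\Phi$. Sufficiency follows from Lemma 1.

Conversely, fix an array $z$ and, for each $\alpha$, probabilities $w_{\alpha,1},\dots,w_{\alpha,n}$. Let each sample of $\alpha$ independently choose an index $i$ with probability $w_{\alpha,i}$ and then follow (4) with parameters $z_{\alpha,i}$. This is a regular i.i.d. input. Conditioning on the chosen indices, (3) gives
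$$\sum_{i:V\to\{1,\dots,n\}} b_{\Phi^{\rm sym}}\big((z_{\alpha,i(\alpha,k)})_{\alpha,k}\big)\prod_{\alpha,k}w_{\alpha,i(\alpha,k)}=0.$$
The left side is a polynomial that is homogeneous in each vector $w_\alpha$, so it vanishes identically. By symmetry, its coefficient of $\prod_{\alpha,i}w_{\alpha,i}$ is $(n!)^m b_{\Phi^{\rm sym}}(z)$. Lemma 2 completes the proof. ∎

## 3. GENERALIZED SEMI-MARKOV PROCESSES

Our GSMP has a countable state space $S$, an initial law $\nu$, a finite event set $I$, event lists $\mathcal E(s)$, and transition probabilities $p(s';s,\alpha)$. The reward rate $f$ is bounded. In state $s$, the clock of $\alpha\in\mathcal E(s)$ runs down at speed $r(s,\alpha)\ge0$. Each state has a positive speed, and the speeds take finitely many values. Put $r(s,\alpha)=0$ for $\alpha\notin\mathcal E(s)$. The model of [4] has unit speeds.

Event $\alpha$ uses the samples $x_{\alpha,1},x_{\alpha,2},\dots$ in order. A counter $k_\alpha$, initially one, points to its current sample, or to its next sample if it is inactive. When the clock of $\alpha$ expires in state $s$ and the process moves to $s'$, the counters of the events in

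$$d(s,\alpha,s')=\{\alpha\}\cup(\mathcal E(s)\setminus\mathcal E(s'))\tag{6}$$

increase by one. The other clocks in $\mathcal E(s)$ keep their readings. Thus an event loses its sample when it leaves the event list, but keeps it while its speed is zero. Only samples of events in $I_0$ depend on $\theta$.

The initial state and the transitions are generated from *routing variables* $U$. These are independent of $(X,\eta)$ and do not depend on $\theta$. For example, the $k$th occurrence of each event may use its own uniform variable.

The first $n$ sojourns involve only samples indexed by $V$. Given the successive event lists, speeds and triggering events, all sojourn times and clock readings $c_\alpha$ are linear forms in $x$. The next event is determined by the signs of the forms
$$c_\alpha/r(s,\alpha)-c_\beta/r(s,\beta)$$
for distinct running clocks. Each such form is nonzero, because the current sample of $\alpha$ appears in $c_\alpha$ and not in $c_\beta$. Only finitely many forms arise. Their zero sets, with their images under $\Pi$, are our hyperplanes.

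For fixed $U$, the sequence of states and events is constant on each cell $C$. There $\gamma_n$ is a linear form $\Gamma_C^U$, with coefficients bounded uniformly in $U$. Ties are resolved by following the cell $C(\theta)$. Define the *averaged performance* $G_n$ by
$$(G_n)_C=E[\Gamma_C^U],$$
and write $b_n=b_{G_n}$. So $G_n(x)$ is the mean of (2) when the clock samples are fixed at $x$. It serves only in the analysis; the estimator is ordinary IPA.

**Theorem 1.** Fix a GSMP as above, a bounded $f$, the set $I_0$, and $n$.

(a) Equation (1) holds for every regular input if and only if $G_n$ satisfies (NJ). This is also equivalent to $b_n\equiv0$.

(b) Equation (1) holds for every regular i.i.d. input if and only if $G_n^{\rm sym}$ satisfies (NJ).

*Proof.* We have $\gamma_n(\theta)=\Gamma^U_{C(\theta)}(X(\theta))$. As in Lemma 1, $C(\cdot)$ is a.s. constant near any fixed $\theta$, so $\gamma_n'(\theta)=\Gamma^U_{C(\theta)}(X'(\theta))$ almost surely. Integrating out $U$ turns (1) into (3) with $\Phi=G_n$. Apply Lemmas 1–3. ∎

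To compare with [4], suppose the unperturbed samples are positive with finite means. Hypotheses (A1), (A2) and (A6) of that paper imply (B1) by dominated convergence, and independence with its (A7) implies (B2). The inputs used in our necessity proofs satisfy these four hypotheses. Hence every structural condition that yields the conclusion of [4, Theorem 2] implies the condition in (b). Any condition that makes $\gamma_n$ continuous in the samples for each $U$ implies the condition in (a). The next example shows that the gain is strict.

**Example 1.** Let $S=\{0,\dots,L\}$ with $L\ge2$, and start at $s_0\ge1$. Two perturbed events are always active at unit speed. Event $\alpha$ resamples a population, replacing $s$ by a binomial$(L,s/L)$ variable. Event $\beta$ thins it, replacing $s$ by a binomial$(s,q)$ variable, where $0<q<1$.

For $f(s)=s$,
$$G_n(x)=s_0\int_0^{\tau_n}q^{N_\beta(t)}\,dt,$$
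where $N_\beta$ counts occurrences of $\beta$. This is continuous in $x$, so IPA is unbiased for all $n$ and all regular inputs.

Now take $f(s)=s(s-1)$. Its mean after $\alpha$ then $\beta$ is $(1-1/L)q^2s_0^2$. After $\beta$ then $\alpha$, its mean is larger by $(1-1/L)q(1-q)s_0$. Hence $G_3$ jumps across $x_{\alpha,1}=x_{\beta,1}$. All permuted copies of $G_3$ that jump there do so in the same direction, so IPA is biased even for some i.i.d. input.

No sufficient condition that ignores $f$ can therefore cover $f(s)=s$. Moreover, the two event orders give different laws for the state, so no choice of routing variables makes their outcomes agree.

## 4. A FINITE TEST

Theorem 1 imposes one condition for each $n$. We now assume that $S$ is finite and show that finitely many of the conditions in (a) imply the rest. Put
$$D=(m+2)|S|,\qquad N=2^mD,\qquad h_n=b_{n+1}-b_n\quad(n\ge0),$$
with $b_0=0$. We identify subsets of $I$ with their indicator vectors. For a counter vector $k$, write $z_k=(z_{\alpha,k_\alpha})_{\alpha\in I}$.

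**Lemma 4.** There are a constant row vector $u$, a column vector $v(\zeta)$, and $D\times D$ matrices $M_d(\zeta)$, indexed by nonempty $d\subseteq I$, such that

$$h_n=\sum_{d_1,\dots,d_n}u\,M_{d_1}(z_{k_0})\cdots M_{d_n}(z_{k_{n-1}})\,v(z_{k_n}),\tag{7}$$

where $k_0=\mathbf 1$ and $k_i=k_{i-1}+d_i$. The entries are rational in $\zeta=(\lambda_\alpha,y_\alpha)_{\alpha\in I}$, with denominators that do not vanish at positive rates.

*Proof.* Use the input (4). In state $s$, with current parameters $\zeta$, write
$$r_\alpha=r(s,\alpha),\qquad\Lambda=\sum_\alpha r_\alpha\lambda_\alpha,\qquad\bar y=\Lambda^{-1}\sum_\alpha y_\alpha r_\alpha\lambda_\alpha.$$
By memorylessness, the state and counters form a Markov chain. At $\theta=0$, the step $(\alpha,s')$ has probability $p(s';s,\alpha)r_\alpha\lambda_\alpha/\Lambda$. Given all the steps, the sojourn $\Delta$ has mean $1/\Lambda$.

At parameter $\theta$, each rate $\lambda_\alpha$ becomes $\lambda_\alpha e^{-\theta y_\alpha}$. The logarithmic derivative at zero is $\bar y-y_\alpha$ for the step probability and $\bar y$ for $1/\Lambda$. Let $g$ be the sum of $\bar y-y_\alpha$ over the first $n$ steps, and let $Y_n$ be the state reached. Then

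$$\frac d{d\theta}E[f(Y_n)\Delta_{n+1}]\Big|_{\theta=0}=E[f(Y_n)(g+\bar y)/\Lambda].\tag{8}$$

For the sample derivative, put $e_\beta=c_\beta'-y_\beta c_\beta$ for active clocks and $e_\beta=0$ otherwise. A fresh sample has $e_\beta=0$. If $\alpha$ triggers the step, then $\Delta=c_\alpha/r_\alpha$, so
$$\Delta'=y_\alpha\Delta+e_\alpha/r_\alpha.$$
With $d$ as in (6), the step sets $e_\beta=0$ for $\beta\in d$. Since a retained reading decreases by $r_\beta\Delta$, the other coordinates change by

$$e_\beta\leftarrow e_\beta+r_\beta\big((y_\beta-y_\alpha)\Delta-e_\alpha/r_\alpha\big).\tag{9}$$

The conditional means $\bar e_\beta$, given the steps, obey the same recursion with $1/\Lambda$ in place of $\Delta$. Averaging $\Delta'_{n+1}$ over the next event and subtracting from (8) gives

$$h_n=E\Big[\frac{f(Y_n)}{\Lambda}\Big(g-\sum_{\alpha:\,r_\alpha>0}\lambda_\alpha\bar e_\alpha\Big)\Big].\tag{10}$$

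Each step multiplies the row $(1,g,\bar e)$, of length $m+2$, by a matrix depending only on $(s,\alpha,s',\zeta)$. Let block $(s,s')$ of $M_d$ be the sum of these matrices, weighted by the step probabilities, over running $\alpha$ with $d(s,\alpha,s')=d$. Let block $s$ of $u$ be $\nu(s)(1,0,\dots,0)$. Let block $s$ of $v$ represent the linear functional of $(1,g,\bar e)$ inside (10). Summing over paths gives (7). In the rows belonging to $s$, every entry is a polynomial divided by $\Lambda^2$. ∎

The Cayley–Hamilton theorem does not apply to (7), because new variables enter as the counters advance. We instead use linear dependence over a noncommutative ring. This idea is due to Harju and Karhumäki [9] for multitape automata; see also Worrell [15]. Here each event's sequence of samples acts as a tape. The additional difficulty is that terms with different final counters can cancel in (7). We handle it by truncating the tapes in all possible ways.

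**Lemma 5.** If $h_0,\dots,h_{N-1}$ vanish identically, then so does every $h_n$.

*Proof.* Let $\mathbb F$ be the field of real rational functions in the variables $\lambda_{\alpha,k}$ ($\alpha\in I$) and $y_{\alpha,k}$ ($\alpha\in I_0$), $k\ge1$. For $K\in\mathbb Z_{\ge0}^I$, let $\sigma^K$ be the injective endomorphism of $\mathbb F$ that sends $z_{\alpha,k}$ to $z_{\alpha,k+K_\alpha}$. By (7), $h_n=uw_n$, where

$$w_0=v(z_{\mathbf 1}),\qquad w_{n+1}=\sum_dM_d(z_{\mathbf 1})\,\sigma^d(w_n).\tag{11}$$

Let $\mathcal R$ be the ring of formal series $\sum_K\phi_KT^K$, with $\phi_K\in\mathbb F$ and multiplication
$$(\phi T^K)(\psi T^{K'})=\phi\,\sigma^K(\psi)\,T^{K+K'}.$$
It has no zero divisors: in the graded lexicographic order, the lowest terms of two nonzero series multiply to a nonzero lowest term of their product. Let $\mathcal R_0$ be the subring of finite sums.

*Truncation.* Let the superscript $[K]$ denote the substitution $z_{\alpha,k}=(1,0)$ for all $k>K_\alpha$. This is defined for the entries of $w_n$, since the rates stay positive. For $A\subseteq I$, let $M_d^A$ be $M_d(z_{\mathbf 1})$ with $z_{\alpha,1}=(1,0)$ for $\alpha\notin A$. Shifting a constant sequence does not change it. So if $K$ has support $A$, (11) gives
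$$w_{n+1}^{[K]}=\sum_dM_d^A\,\sigma^{d\cap A}\big(w_n^{[K-(d\cap A)]}\big).$$
The map $K\mapsto K-(d\cap A)$ is a bijection from the vectors with support $A$ onto those whose support $A'$ satisfies $A\setminus d\subseteq A'\subseteq A$. Hence the columns
$$W_n^A=\sum_{K:\,\operatorname{supp}K=A}w_n^{[K]}T^K$$
satisfy
$$W_{n+1}^A=\sum_dM_d^A\,T^{d\cap A}\sum_{A\setminus d\subseteq A'\subseteq A}W_n^{A'}.$$

Stack these $2^m$ columns into $W_n\in\mathcal R^N$. Then $W_{n+1}=\widetilde MW_n$ for a fixed $N\times N$ matrix $\widetilde M$ over $\mathcal R_0$. With $\tilde u=(u,\dots,u)$,
$$H_n:=\tilde u\widetilde M^nW_0=\sum_Kh_n^{[K]}T^K.$$
Since $h_n$ involves finitely many variables, $h_n^{[K]}=h_n$ when all $K_\alpha$ are large. Thus $H_n=0$ if and only if $h_n\equiv0$.

*Dependence.* Consider the $N+1$ rows $\rho_i=\tilde u\widetilde M^i$, $0\le i\le N$. Let $c$ bound every coordinate of every exponent of $T$ in them. There are $(N+1)L^m$ rows $T^K\rho_i$ with $K\in\{0,\dots,L-1\}^I$. They lie in a left $\mathbb F$-vector space of dimension $N(L+c)^m$, so they are dependent for large $L$. Therefore
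$$\sum_{i=0}^{t}a_i\rho_i=0$$
for some $t\le N$ and $a_i\in\mathcal R_0$ with $a_t\ne0$.

Multiplying on the right by $\widetilde M^jW_0$ gives $\sum_{i\le t}a_iH_{i+j}=0$ for every $j\ge0$. If $n\ge N$ and $H_0=\dots=H_{n-1}=0$, the choice $j=n-t$ yields $a_tH_n=0$, and so $H_n=0$. The lemma follows by induction. ∎

**Theorem 2.** Let $S$ be finite and $N=2^m(m+2)|S|$. The following are equivalent.

(i) Equation (1) holds for all $n$ and all regular inputs.

(ii) $G_1,\dots,G_N$ satisfy (NJ).

(iii) Equation (1) holds at $\theta=0$ for all $n\le N$ and all exponential inputs (4).

If these fail, then for some $n\le N$, IPA is biased at $\theta=0$ for Lebesgue-almost every choice of parameters in (4).

For rational data and fixed $m$, there is a randomized polynomial-time test that always accepts when (i) holds and rejects with probability at least $1/2$ otherwise.

*Proof.* By Theorem 1(a), each of (ii) and (iii) says that $b_1,\dots,b_N$ vanish identically, and (i) says that all $b_n$ do. Lemma 5 gives the equivalence. Each $b_n$ is rational by Lemma 4, and a nonzero rational function is nonzero almost everywhere.

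For the test, put $B=2|S|N^m$. Draw all variables with $k\le N$ independently and uniformly from $\{1,\dots,2B\}$. Accept if $h_0,\dots,h_{N-1}$ are all zero at that point.

To bound the error, let
$$Q=\prod_{s\in S}\ \prod_{k\in\{1,\dots,N\}^I}\Lambda(s,z_k)^2.$$
No path in (7) visits a counter vector twice, so $Qh_n$ is a polynomial for $n<N$. By (4), $h_n$ is homogeneous of degree $-1$ in $\lambda$ and of degree one in $y$. A nonzero $Qh_n$ therefore has total degree $B$. By the Schwartz–Zippel lemma [13], it vanishes at the random point with probability at most $B/(2B)=1/2$.

To evaluate (7), propagate one row of length $D$ for each step number and counter vector. There are at most $N^{m+1}$ such rows, each with at most $2^m$ successors. Let $c$ be a common denominator of the rational coefficients in Lemma 4; it can be chosen of polynomial length. All row entries and outputs have denominators dividing $c^{N+1}Q$, evaluated at the chosen point. Their magnitudes are at most exponential in a polynomial of the input size. Exact evaluation thus takes polynomial time for fixed $m$. ∎

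**Example 2.** For fixed $m\ge3$, the horizon must grow linearly with $|S|$. Start in state 1 and let a single event $\alpha$ move the process through states $1,\dots,L$. In state $L$, let $\alpha$ race a perturbed event $\beta$. The two events lead to different absorbing states, in which only a third event $\delta$ is active. Let $f$ be the indicator of the absorbing state reached by $\alpha$. With unit speeds, $G_n=0$ for $n\le L$, while
$$G_{L+1}(x)=x_{\delta,1}\,1\{x_{\alpha,L}<x_{\beta,1}\}.$$
Bias first appears at $n=|S|-1$.

## 5. SYSTEMS WITH MANY EVENTS

The conditions of [4] can be checked in polynomial time however many events there are. We now show that an exact condition cannot, unless P = NP.

We use a result of Valiant [14]. From a CNF formula one can construct, in polynomial time, an integer matrix whose permanent is a power of 4 times the number of satisfying assignments. Deciding whether an integer matrix has zero permanent is therefore coNP-hard. Our construction uses clocks as memory, much as tapes are used in [15, Proposition 3].

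**Theorem 3.** For finite GSMPs with rational data and $m$ unrestricted, deciding statement (i) of Theorem 2 is coNP-hard, even with unit speeds. Deciding the same statement for regular i.i.d. inputs is coNP-hard with speeds in $\{0,1\}$. In both cases one perturbed event suffices.

*Proof.* Let $a=(a_{lj})$ be an $L\times L$ integer matrix. We may assume that each $c_l=\sum_j|a_{lj}|$ is positive. The events are $1,\dots,L,\delta,\beta$, and $I_0=\{\beta\}$. There is an absorbing state in which only $\delta$ is active. Other states carry a sign, initially positive. Running clocks have unit speed. The process has three phases.

1. *Preparation.* For each $i=1,\dots,L$ there are two steps, during which clocks $1,\dots,i-1$ are held at speed zero. In the first, $i$ races $\delta$. If $i$ wins, the process is absorbed. Otherwise a fair coin decides whether to *reset* $i$, and a reset reverses the sign. In the second step only $\delta$ runs. A reset clock $i$ is omitted from this step's event list, so it returns with its second sample. Otherwise $i$ is held at speed zero.

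2. *Selection.* For each $l=1,\dots,L$, choose $j_l=j$ with probability $|a_{lj}|/c_l$ and multiply the sign by that of $a_{lj}$. Clocks $j_l$ and $\beta$ run, while the others among $1,\dots,L$ are held. If $\beta$ expires, the process is absorbed. If $j_l$ expires, the next step begins.

3. *Payment.* The process spends one $\delta$-sample in a state where $f$ equals the sign, and is then absorbed. In all other states $f=0$.

There are $O(L^2)$ states. We have $\gamma_n=0$ for $n\le3L$, and $\gamma_n'=0$ a.s. for every $n$.

Fix the clock samples and let $n>3L$. If some $i$ is missing from $j_1,\dots,j_L$, reversing coin $i$ negates the payment, so these routings cancel in pairs. If $j_1,\dots,j_L$ is a permutation and $R$ is the set of reset clocks, the selection phase requires time
$$t_R=\sum_{i\notin R}(x_{i,1}-x_{\delta,2i-1})+\sum_{i\in R}x_{i,2},$$
whatever the permutation. With $\mu=2^{-L}\operatorname{per}(a)/\prod_lc_l$, it follows that

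$$G_n(x)=\mu\,x_{\delta,2L+1}\prod_i1\{x_{\delta,2i-1}<x_{i,1}\}\sum_R(-1)^{|R|}1\{t_R<x_{\beta,1}\}.\tag{12}$$

If $\operatorname{per}(a)=0$, every $G_n$ is zero, and IPA is unbiased for all regular inputs. Otherwise, let all $\delta$-samples equal 1, let all samples of $1,\dots,L$ equal 2, and let the $\beta$-samples be independent unit exponentials divided by $\theta>0$. This is a regular i.i.d. input with $t_R=L+|R|$, so

$$E[\gamma_n(\theta)]=\mu\,e^{-\theta L}(1-e^{-\theta})^L.\tag{13}$$

This is not constant, so (1) fails. Both problems are thus coNP-hard with speeds in $\{0,1\}$.

For unit speeds, use a single preparation step for each $i$, with the coin tossed beforehand. Its only active event is $i$ in case of a reset, and a new dummy event otherwise. Let the selection event lists be $\{j_l,\beta\}$. Then $G_n=0$ for $n\le2L$. For $n>2L$, the same cancellation gives
$$G_n(x)=\mu\,x_{\delta,1}\sum_R(-1)^{|R|}\,1\Big\{\sum_{i\notin R}x_{i,1}+\sum_{i\in R}x_{i,2}<x_{\beta,1}\Big\}.$$
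Take $x_{i,k}=k$, dummy samples equal to 1, and the remaining samples as before. This regular input again yields (13). So (i) holds exactly when $\operatorname{per}(a)=0$. ∎

In the last construction, exchanging $x_{1,1}$ and $x_{1,2}$ negates $G_n$, so $G_n^{\rm sym}=0$. The condition in Theorem 1(a) is therefore strictly stronger than the one in Theorem 1(b).

## 6. CONCLUSIONS

For the performance measure (2), unbiasedness over all regular inputs is equivalent to the absence of jumps in the perturbed samples once the routing has been averaged out. Individual sample performances may be discontinuous. On a finite state space, the property is decided at all horizons by the first $2^m(m+2)|S|$ transitions.

For i.i.d. inputs, Theorem 1(b) is exact at each horizon, but passing the finite conditions of Theorem 2 is only sufficient. We have not proved a horizon bound for the symmetrized condition. We also do not know whether the factor $2^m$ can be removed.
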